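# LIMITS ON SOLVING THE CONVEX COST INTEGER DUAL NETWORK FLOW PROBLEM IN PARALLEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja, Hochbaum and Orlin solve the convex cost integer dual network flow problem in O(log(nU)) successive scaling phases, where n is the number of nodes and U is the range of the variables. We give two obstacles to removing this sequential dependence on log U. The first is unconditional. Consider a path with costs on its nodes and arcs, with $U\le 2^n$ and with the breakpoints of every cost function available in a sorted table. For all constants c and ε > 0 there is a constant C such that, when functions may have $n^C$ segments, a randomized algorithm making $n^c$ queries per round needs $n^{1-\varepsilon}$ rounds. The second concerns explicit inputs with at most four segments per function. Every language decidable simultaneously in polynomial time and polylogarithmic space (the class SC) reduces to the problem on networks of treewidth at most three, obtained by nesting forests to a fixed depth that depends on the language. At each fixed depth, given the nesting, the optimal value is computable in polylogarithmic space. Hence, at every sufficiently large depth, the problem is neither in NC nor P-complete, unless SC ⊆ NC or all of P is in polylogarithmic space. Both lower bounds come from making an optimal solution carry out a reversible computation.

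## 1. INTRODUCTION

Let G be a directed network with nodes 0, 1, …, n and arc set A, and let m = |A|. The subject of this paper is the problem

$$\text{Minimize } \sum_{(i,j)\in A}F_{ij}(\mu_i-\mu_j)\quad\text{subject to } \mu_0=0,\ \mu\text{ integer}, \tag{1}$$

in which each $F_{ij}$ is convex. This is the *convex cost integer dual network flow problem* of Ahuja, Hochbaum and Orlin [2003] in its equality form. A cost on node i is written as a cost on arc (i, 0), and a node without a cost needs no such arc. We call $\mu_i$ a *potential* and $\mu_i-\mu_j$ a *tension*. A basic special case is the *path problem*

$$\text{Minimize } \sum_{t=1}^{n}\,[F_t(\mu_{t-1}-\mu_t)+B_t(\mu_t)]\quad\text{subject to } \mu_0=0,\ \mu\text{ integer}. \tag{2}$$

When potentials and tensions are confined to ranges of width U, the algorithm of Ahuja, Hochbaum and Orlin takes $O(nm\log(n^2/m)\log(nU))$ time, however many segments the functions have. It performs O(log(nU)) phases, each starting from the output of the last. We ask whether a polylogarithmic number of parallel steps could replace these phases when the network is simple and the functions have few segments.

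**Assumption 1.** *Each cost function is finite, convex and piecewise linear, with integer breakpoints and slopes. The objective is bounded below.*

Under this assumption the integrality constraints do not affect the optimal value, and we minimize over the reals. Our examples need no bounds on the variables. Bounds wide enough to contain an optimal solution may be added.

**Assumption 2 (Section 3).** *The functions are accessed by queries. A query asks either for the value of a function at a point, or for its kth breakpoint together with the value and slopes there. The queries of a round are chosen together, and computation between rounds is free.*

For explicit inputs we use networks with two distinguished nodes, an *entry pole* and an *exit pole*. A network of *depth* 0 is one arc between the poles. To form a network of depth at most d, take a network that becomes a forest when its poles are deleted, counting parallel arcs once. Then replace each arc by a network of depth at most d − 1 whose poles are the ends of that arc. Such networks have treewidth at most three, since adding two nodes to a forest gives treewidth at most three, and gluing along an edge preserves this bound.

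The *value function* Φ(w) of a network is its minimum cost when the entry potential exceeds the exit potential by w. We write DUAL(d) for the problem of deciding, for a network of depth at most d, whether some optimal solution gives the two poles equal potentials.

**Assumption 3 (Sections 4 and 5).** *All breakpoints and slopes are listed in binary, and the sequence of replacements that forms the network is given.*

Let $\mathrm{SC}^j$ be the class of languages decidable simultaneously in polynomial time and $O(\log^j\ell)$ space on inputs of length ℓ, and let SC be the union of these classes. As usual, NC means polylogarithmic time on polynomially many processors. We prove three results.

(1) For all constants c and ε > 0 there is a C such that the path problem, with $U\le2^n$ and at most $n^C$ segments per function, needs $n^{1-\varepsilon}$ rounds of $n^c$ queries, even with randomization (Section 3).

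(2) For every j ≥ 1, DUAL(j + 2) is hard for $\mathrm{SC}^j$ under logarithmic space reductions, even with at most four segments per function (Section 4).

(3) For fixed d, the value function of a network of depth at most d has $2^{O(\log^{d+1}\ell)}$ segments and is computable in polylogarithmic space (Section 5).

The difficulty in the lower bounds is monotonicity. In a path problem, the optimal potential of a node is a nondecreasing function of the potential of its predecessor. The states of a computation, stored as potentials, can therefore never change order. We may write a digit that depends on more significant digits, but we may not simply discard a digit while retaining less significant ones. We can, however, subtract a digit by computing it a second time. The reversible pebbling of Bennett [1989] carries out a long computation with these two operations while keeping few digits in use.

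Earlier work places these results as follows. The proximity scaling of Hochbaum and Shanthikumar [1990], as specialized by Ahuja, Hochbaum and Orlin [2004], has O(log U) phases, each confining every potential to O(n) values. It solves (2) in O(log U) rounds of $O(n^2)$ queries, so the exponent 1 in our first result is best possible for c > 2. On networks of bounded treewidth, each such phase is a dynamic program in NC, so our second result also concerns the succession of phases. Hochbaum [1994] showed that dependence on log U is unavoidable for general convex functions. That difficulty lies in searching the range of a function. Under Assumption 2, a single function with $n^C$ segments can be minimized in a constant number of rounds, and our bound arises from the interaction of the functions.

The minimum cost flow algorithms of Chen et al. [2022] and van den Brand et al. [2025] attain, respectively, almost linear time and $\tilde O(\sqrt n)$ parallel depth for polynomially bounded data. Our examples use numbers with polynomially many bits. With such numbers, maximum flow is P-complete on general networks (Goldschlager, Shaw and Staples [1982]) but is in NC for bounded treewidth (Hagerup et al. [1998]). Mulmuley [1999] derives parallel lower bounds, in a model without bit operations, from value functions with exponentially many segments. By our third result, the value functions of our networks are far smaller. Finally, storing the gates of a circuit in the digits of one integer is a known device, used for list scheduling by Helmbold and Mayr [1987]. Their operation reverses order, which ours cannot do.

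## 2. Transformation of a Program to a Path Problem

A *digit program* acts on digits $z_1,\dots,z_T\in\{0,\dots,H-1\}$, all initially zero. It has N instructions. An instruction specifies a *target* i, a list Λ of at most p positions smaller than i, and an integer function γ of the digits in Λ, with |γ| < H. It adds γ to $z_i$. We take N, p ≥ 1 and require two properties of the execution:

- The digits remain in {0, …, H − 1}.
- When an instruction is executed, every position smaller than its target and outside its list holds zero.

Our programs follow Bennett's schedule, which we recall in the form needed. Fix k ≥ 2 and L ≥ 1. For $1\le i\le k^L$, write i − 1 as a nonincreasing sum of powers of k, each used fewer than k times. Let Λ(i) be the set of nonzero partial sums. Then |Λ(i)| ≤ (k − 1)L, and Λ(i) contains i − 1 if i > 1. If l ≥ 1, a is a multiple of $k^l$, and $a_u=a+uk^{l-1}$, then

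$$\Lambda(a_u+1)=\Lambda(a+1)\cup\{a_1,\dots,a_u\}\qquad(0\le u<k). \tag{3}$$

**Lemma 1 (Bennett).** *There is a sequence of $(2k-1)^L$ moves, each placing or removing one pebble, that starts with no pebbles and ends with only position $k^L$ pebbled. Whenever position i is changed, the pebbled positions smaller than i are exactly Λ(i).*

**Proof.** We define a procedure Change(a, l), for a divisible by $k^l$. It is called when the pebbled positions smaller than $a+k^l$ are Λ(a + 1), and its net effect is to change position $a+k^l$. For l = 0 it makes one move. Otherwise it calls Change($a_u$, l − 1) for u = 0, …, k − 1 and then for u = k − 2, …, 0. By (3), the precondition holds at each call. The required sequence is Change(0, L). ♦

We now store the digits of a program in one integer. Choose an integer E ≥ 2H, and let D be the least power of two that is at least $2NE^{p+1}$. Position j has a *weight* $\omega_j$, initially $D^{T-j}$.

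Consider instruction t, with target i and list $j_1<\dots<j_q$, and put $\kappa=D^{T-i}$. At this instruction we decrease each $\omega_{j_s}$ by $\kappa E^{q-s+1}$. The weights thus depend only on the targets and lists. For a tuple z of digits on the list, define, using the new weights,

$$R(z)=\sum_{s=1}^q E^{q-s+1}z_{j_s},\qquad \varphi(z)=\kappa R(z)-\omega_i\gamma(z),\qquad \psi(z)=\sum_{s=1}^q\omega_{j_s}z_{j_s}. \tag{4}$$

Put $\Delta=(H-1)\sum_{l\ge i}D^{T-l}$. Let $\mu^*_t$ be the value of $\sum_j\omega_jz_j$ after instruction t, with $\mu^*_0=0$.

**Lemma 2.** *At all times, $D^{T-j}/2\le\omega_j\le D^{T-j}$ and*

$$\omega_j\ \ge\ E(H-1)\sum_{l>j}D^{T-l}. \tag{5}$$

*If instruction t reads the tuple z, then*

$$\mu^*_{t-1}-\mu^*_t=\varphi(z),\qquad \psi(z)\le\mu^*_t\le\psi(z)+\Delta. \tag{6}$$

**Proof.** An instruction decreases $\omega_j$ only if its target exceeds j, and then by at most $E^pD^{T-j-1}$. The total decrease is at most $D^{T-j}/2$. The right side of (5) is at most $2EHD^{T-j-1}\le E^2D^{T-j-1}\le D^{T-j}/2$.

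The change of weights lowers the stored integer by κR(z), and the change of $z_i$ raises it by $\omega_i\gamma(z)$. This gives the equation in (6). After the instruction, positions smaller than i contribute exactly ψ(z), and the others contribute between 0 and Δ. ♦

By (5), $\mu^*_t$ determines all the digits at time t. The next lemma makes μ* an optimal solution. We write ∂F(w) for the interval between the left and right slopes of F at w.

**Lemma 3.** *Suppose that for t = 1, …, N, convex functions $\hat F_t,\hat B_t$ and a number $s_t\in[0,S]$ satisfy*

$$[s_t-1,\,s_t+1]\subseteq\partial\hat F_t(\mu^*_{t-1}-\mu^*_t),\qquad s_t\in\partial\hat B_t(\mu^*_t). \tag{7}$$

*Let θ ≥ S + 2. Then μ\* is the unique optimal solution of the path problem with $F_t=\theta^{N-t}\hat F_t$ and $B_t=\theta^{N-t}\hat B_t$.*

**Proof.** Put $x_t=\sum_{v=t}^N\theta^{N-v}s_v$ and $x_{N+1}=0$. Then $0\le x_t/\theta^{N-t}-s_t\le S/(\theta-1)<1$. Hence $x_t$ lies in the interior of $\partial F_t(\mu^*_{t-1}-\mu^*_t)$, and $x_t-x_{t+1}\in\partial B_t(\mu_t^*)$. Changing μ* by a vector δ with $\delta_0=0$ increases the cost by at least

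$$\sum_{t=1}^N\,[x_t(\delta_{t-1}-\delta_t)+(x_t-x_{t+1})\delta_t]=0.$$

The increase is strict if $\delta_{t-1}\ne\delta_t$ for some t, that is, if δ ≠ 0. ♦

## 3. A Lower Bound on the Number of Rounds

Let $T=k^L$, $N=(2k-1)^L$, p = (k − 1)L and E = 2H. For each position i, choose a table

$$g_i:\{0,\dots,H-1\}^{\Lambda(i)}\to\{1,\dots,H-1\},$$

with all entries independent and uniform. Define $z^*_i=g_i(z^*|_{\Lambda(i)})$ for i = 1, …, T in order. We call the entry used here the *true entry* of $g_i$.

We turn Lemma 1 into a digit program. Placing a pebble at i adds $g_i$ to $z_i$, removing it subtracts $g_i$, and the list is Λ(i) in both cases. By induction, a pebbled position i holds $z_i^*$ and an unpebbled position holds zero. Both requirements on a digit program are therefore met.

For instruction t with target i, let

$$\hat F_t(w)=2\sum_z\Big[\big(w-\kappa R(z)+\omega_ig_i(z)\big)^++\big(w-\kappa R(z)-\omega_ig_i(z)\big)^+\Big], \tag{8}$$

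where z ranges over all tuples on Λ(i) and $y^+=\max\{y,0\}$. The two breakpoints belonging to z lie in the open interval of radius κH about κR(z). These intervals are disjoint and occur in lexicographic order of z.

Let ρ be the lexicographic rank of z, counted from zero. Put s(z) = 4ρ + 1 for a placement and s(z) = 4ρ + 3 for a removal. Then $\partial\hat F_t(\varphi(z))=[s(z)-1,s(z)+1]$.

By (5), ψ increases in lexicographic order, with gaps larger than Δ. Let $\hat B_t$ vanish at zero and have slope s(z) from ψ(z) to the next value of ψ, with its first and last segments extended indefinitely. Now (6) implies (7). By Lemma 3 we obtain a random path problem whose unique optimal solution determines $z^*$.

Each function has at most $2H^p+1$ segments, and the optimal potentials lie in $[0,D^T]$. The functions $B_t$ do not depend on the tables. Moreover, the bracket in (8) depends on $g_i(z)$ only when w lies in the interval belonging to z. Thus every query allowed by Assumption 2 can be answered by reading at most one table entry, whose address is determined by the query.

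Consider an algorithm with r rounds. We append one more round, which decodes a sequence z from the output and reads $g_i(z|_{\Lambda(i)})$ for every i. Let Q bound the total number of entries read. Let $\tau_i$ be the first round in which the true entry of $g_i$ is read, or ∞ if there is none. If the output is optimal, then $\tau_i\le r+1$ for all i.

Since H will be a constant, the algorithm can afford to guess many digits at once. The next two lemmas bound the number of digits it can guess and the time it gains by doing so.

**Lemma 4.** *Let λ be a positive integer. With probability at least $1-T2^pQ(H-1)^{-\lambda}$, every i with $\tau_i<\infty$ satisfies*

$$|\{j\in\Lambda(i):\tau_j\ge\tau_i\}|<\lambda. \tag{9}$$

**Proof.** Fix the algorithm's random choices, a position i, and a set J ⊆ Λ(i) of size λ. We generate the tables in a different way. Choose uniform tables g′, and independent uniform values $\zeta_j\in\{1,\dots,H-1\}$ for j ∈ J. In increasing order of j, put $z_j^*=\zeta_j$ if j ∈ J, and $z_j^*=g'_j(z^*|_{\Lambda(j)})$ otherwise. Obtain g from g′ by overwriting the entry $g'_j(z^*|_{\Lambda(j)})$ with $\zeta_j$ for each j ∈ J. Conditional on the choices for smaller positions, each $g_j$ is uniform. So g has the required distribution, and $z^*$ is its sequence.

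The runs on g and g′ make the same queries up to and including the first round that reads an overwritten entry. Suppose that $\tau_i<\infty$ and $\tau_j\ge\tau_i$ for all j ∈ J. Then the run on g′ reads an address of table i whose coordinates in J equal ζ. That run is independent of ζ, so this has probability at most $Q(H-1)^{-\lambda}$. There are at most $T2^p$ choices of (i, J). ♦

Extracting a pebbling from the queries made to a random function is an idea of Dwork, Naor and Wee [2005]. Here the pebbling may ignore up to λ − 1 predecessors at every move, and we must show that it is still slow.

**Lemma 5.** *If all $\tau_i$ are finite and satisfy (9), then $\tau_T\ge(k-1)^Lk^{-\lambda}$.*

**Proof.** Let $m_a(t)=|\{j\in\Lambda(a+1):\tau_j\ge t\}|$. We prove by induction on l that, whenever a < T is a multiple of $k^l$ and l ≤ L,

$$\sum_{t=1}^{\tau_{a+k^l}}k^{-m_a(t)}\ \ge\ (k-1)^lk^{-\lambda}. \tag{10}$$

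For l = 0, the last term suffices by (9). For l ≥ 1, put $a_u=a+uk^{l-1}$ and distinguish two cases.

**Case 1:** *$\tau_{a_u}\ge\tau_{a_k}$ for some u with 1 ≤ u < k.* By (3), $m_{a_{k-1}}(t)\ge m_a(t)+1$ for all $t\le\tau_{a_k}$. The sum for (a, l) is therefore at least k times the sum for $(a_{k-1},l-1)$, and (10) follows.

**Case 2:** *$\tau_{a_u}<\tau_{a_k}$ for all u with 1 ≤ u < k.* Add the k inequalities for $(a_u,l-1)$, where 0 ≤ u < k. A round t occurs in inequality u exactly when $\tau_{a_{u+1}}\ge t$. By (3), the differences $m_{a_u}(t)-m_a(t)$ for successive such u are 0, 1, 2, …. The total contribution of round t is thus at most $k^{-m_a(t)}\,k/(k-1)$. The right sides add to $k(k-1)^{l-1}k^{-\lambda}$, which gives (10).

Finally, take a = 0 and l = L, and observe that $m_0(t)=0$. ♦

**Theorem 1.** *For every c ≥ 1 and 0 < ε < 1 there is a constant C such that the following holds for all sufficiently large n. Suppose that a randomized algorithm makes at most $n^c$ queries per round under Assumption 2. Suppose also that it solves, with probability at least 1/2, every path problem with n variables, $U\le2^n$, and at most $n^C$ segments per function. Then it uses at least $n^{1-\varepsilon}$ rounds in the worst case.*

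**Proof.** Choose k with $k-1\ge(2k-1)^{1-\varepsilon/3}$, and the largest L with $N=(2k-1)^L\le n$. Extend the path to n variables using $F_t=0$ and $B_t(\mu)=|\mu|$. Put λ = ⌈εL/3⌉.

We may assume r ≤ n, so that $Q\le2n^{c+1}$. Then $T2^pQ=2^{O(L)}$, with a constant independent of H. A sufficiently large constant H therefore makes the failure probability in Lemma 4 at most 1/4. Hence there is an outcome in which the output is optimal and (9) holds. Lemma 5 gives

$$r+1\ \ge\ (k-1)^Lk^{-\lambda}\ \ge\ N^{1-2\varepsilon/3}/k.$$

Since N > n/(2k − 1), this implies $r\ge n^{1-\varepsilon}$ for large n. Lastly, $2H^p+1\le n^C$ for a constant C, and we may take $U=2D^T$, for which $\log U=O(Lk^L)=o(n)$. ♦

## 4. Hardness with Explicit Cost Functions

In Theorem 1 the algorithm is unable to read the whole input. We now replace the long tables by small networks.

We say that a network *admits* the pair (w, x) if there are potentials and arc flows with the following properties: the tension between the poles is w; the flows carry x units from entry to exit and are conserved elsewhere; and each arc flow lies in $\partial F_{ij}(\mu_i-\mu_j)$. Adding the subgradient inequalities of the arcs shows that Φ is then finite and x ∈ ∂Φ(w). In verifying admission, we may replace any arc by a network that admits its tension and flow.

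A *scale* of length q, *ratio* K and *margin* Δ > 0 is a function $u(z)=\sum_{j=1}^qu_j(z_j)$ on $\{0,1,2\}^q$ such that $u_j(0)=0$ and

$$u_j(v+1)-u_j(v)\ \ge\ K\Big(\Delta+\sum_{l>j}u_l(2)\Big)\qquad(1\le j\le q,\ v=0,1).$$

The next construction starts from a bridge whose four arms repeat the behavior of its central arc. This idea underlies the examples of Zadeh [1973] and Disser and Skutella [2019]. We unfold a sequence of such bridges into a tree, so that h of them add only one to the depth.

**Lemma 6.** *Let h ≥ 1 and d ≥ 0. Let u and s be scales of length $q\le h^d$ and ratio $K_d=2^{dh+1}$, with margins Δ and σ. There are two networks of depth at most d, each with at most $2^{(h+2)d}$ arcs and at most four segments per function, such that for every z:*

(a) *the **rigid** network admits (u(z), s(z) + y) whenever |y| ≤ σ;*

(b) *the **slack** network admits (u(z) + r, s(z)) whenever |r| ≤ Δ.*

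**Proof.** Let d = 0. If q = 0, use the functions σ|w| and 0. If q = 1, the rigid arc has breakpoints u(0), u(1), u(2) and slopes −σ, s(0) + σ, s(1) + σ, s(2) + σ. The slack arc has breakpoints u(0) + Δ, u(1) + Δ and slopes s(0), s(1), s(2). Both work because $K_0=2$.

Let d ≥ 1. Divide the positions into h consecutive groups, each of size at most $h^{d-1}$. Let $U_l$ and $S_l$ be the contributions of group l to u and s, and put

$$\Delta_l=\Delta+\sum_{v>l}\max U_v,\qquad \sigma_l=\sigma+\sum_{v>l}\max S_v,\qquad n_l=2^{h-l+1}.$$

Then $U_l/2$ and $S_l/n_l$ are scales of ratio $K_d/2^h=K_{d-1}$, with margins $\Delta_l$ and $\sigma_l$. Induction supplies a rigid and a slack network for this pair.

*The network.* Each node has a level from 0 to h and is either *high* or *low*. At level 0, the entry pole is high and the exit pole is low. Level h has one node of each kind. They are joined by a *central arc* from high to low, with cost σ|w| in case (a) and cost 0 in case (b).

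For l = h, …, 1, give each node of level l two *arms*. One enters it from a high node of level l − 1, and the other leaves it for a low node of level l − 1. These other ends are new nodes if l > 1, and are the poles if l = 1. Level l has $n_l$ nodes, there are fewer than $2^{h+2}$ arcs, and deleting the poles leaves a tree. Replace an arm of a node at level l by the rigid network for group l if its ends are of the same kind, and by the slack network otherwise.

*The potentials.* Fix z, and set r = 0 in case (a) and y = 0 in case (b). At level l, give the low nodes potential $\frac12\sum_{v\le l}U_v$ and the high nodes potential $u(z)+r-\frac12\sum_{v\le l}U_v$. The central arc has tension r. A rigid arm at level l has tension $U_l/2$. A slack arm has tension $U_l/2+r+\sum_{v>l}U_v$, which is within $\Delta_l$ of $U_l/2$.

*The flows.* Give the central arc flow y and each slack arm at level l flow $S_l/n_l$. Besides its two arms, a node of level l ≥ 1 meets exactly one more arc, which is either the central arc or an arm from level l + 1. This arc leaves the node if the node is high, and enters it if the node is low. In both cases flow is conserved when the node's rigid arm carries $S_l/n_l$ plus the flow on this third arc. By downward induction on l, the added flow has magnitude at most $|y|+\sum_{v>l}S_v/n_v\le\sigma_l$.

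Every substituted network, and the central arc, therefore admits its tension and flow. The arcs between high and low nodes are the central arc and the slack arms, all directed from high to low. The total flow is consequently $y+\sum_l n_l(S_l/n_l)=s(z)+y$. ♦

**Theorem 2.** *For each fixed integer j ≥ 1, every language in $\mathrm{SC}^j$ reduces in logarithmic space to DUAL(j + 2), with at most four segments per cost function.*

**Proof.** Fix a machine for the language and an input of length ℓ. We use the standard simulation of space by circuit width (Pippenger [1979]), in which the circuit carries a configuration and updates it by scanning the input positions and work cells. It yields, in logarithmic space, a layered circuit with polynomially many layers of at most $W=O(\log^j\ell)$ gates each. The input is built into the circuit. Each gate has zero, one or two inputs from the preceding layer, and is true exactly when none of them is true. Add a last layer with a single gate, whose only input signals rejection. Add empty initial layers so that there are $2^L$ layers, with L = O(log ℓ).

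*The program.* Let H = 3, and assign one position to each gate, in order of layers. The intended digit of a gate is its number of true inputs. Thus a gate is true exactly when its intended digit is zero.

Apply Lemma 1 to the layers, with k = 2. To place a pebble on layer a, execute one instruction for each wire into that layer. The instruction adds 1 to the digit at the head of the wire if the digit at its tail is zero. To remove the pebble, subtract instead. The list of the instruction consists of all gates in the layers Λ(a), together with the gates of layer a that precede the target.

The preceding layer, if there is one, is pebbled during the move. So between moves, pebbled layers hold their intended digits and all other layers hold zeros. This is a digit program with polynomial N and with $p=(L+1)W=O(\log^{j+1}\ell)$. At the end only the last digit can be nonzero, and $\mu_N^*=0$ exactly when the machine accepts.

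*The functions.* Put d = j + 1, $h=\lceil p^{1/d}\rceil=O(\log\ell)$ and $E=8K_d$. Consider an instruction with a list of length q. Its function γ depends on only one digit, and any two values of γ differ by at most 1. Hence φ − φ(0) is a sum of functions of single digits. Since $\omega_i\le\kappa$, the increments of the sth summand are at least

$$\kappa(E^{q-s+1}-1)\ \ge\ \kappa E^{q-s+1}/2.$$

On the other hand, κ plus the maxima of the later summands is at most

$$2\kappa\sum_{e=0}^{q-s}E^e\ \le\ 4\kappa E^{q-s}.$$

So φ − φ(0) is a scale of ratio $K_d$ and margin κ. The same estimates show that R is a scale of ratio $K_d$ and margin 1. By (5), ψ is a scale of ratio $K_d$ and margin Δ.

Take the rigid network for (φ − φ(0), R). Translate the functions on the arcs at its entry pole so that every admitted tension increases by φ(0), and let $\hat F_t$ be the resulting value function. Let $\hat B_t$ be the value function of the slack network for (ψ, R). By (6) and Lemma 6, condition (7) holds with $s_t=R(z)\le E^{p+1}$.

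*The instance.* Substitute these networks for the arcs of the path problem, with costs multiplied as in Lemma 3 and $\theta=2E^{p+1}$. With poles N and 0, the result has depth at most d + 1 = j + 2. It has at most $2N\cdot2^{(h+2)d}$ arcs, which is polynomial in ℓ. Every optimal solution has $\mu_N-\mu_0=\mu_N^*$. Multiplying all breakpoints and slopes by $2^{dh}$ makes them integers and preserves the answer.

The pebbling schedule is generated by a counter of O(L) bits, and the lists are read from binary expansions. The numbers D, E and θ are powers of two, and d is fixed. Each breakpoint or slope is therefore a signed sum of polynomially many powers of two, which can be enumerated with a constant number of logarithmic counters. Such sums are computable in logarithmic space. ♦

## 5. Properties of the Value Function

We next show that Theorem 2 cannot be raised to P-hardness unless P is contained in polylogarithmic space. We begin with trees.

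**Lemma 7.** *Consider a tree with convex piecewise linear costs on its nodes and arcs, having K segments in all. Its minimum cost, as a function V of the potentials of at most two specified nodes, has $O(K^4)$ linear pieces whenever it is finite.*

**Proof.** Neither addition nor infimal convolution of two functions of one variable produces more segments than the two have together. This settles the case of one specified node. For two nodes, it lets us absorb the side branches into node costs. We are left with a path 0, …, k, with costs $B_i(\mu_i)$ and $F_i(\mu_i-\mu_{i-1})$ having O(K) segments in all, and with $\mu_0$ and $\mu_k$ specified.

Choose a point inside each linear piece of V. Linear programming duality gives optimal potentials and numbers $x_0,\dots,x_{k+1}$ with

$$x_i\in\partial F_i(\mu_i-\mu_{i-1}),\qquad x_{i+1}-x_i\in\partial B_i(\mu_i),\qquad \nabla V=(-x_0,x_{k+1}).$$

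The graph of each subdifferential is a staircase. By strict complementarity (Goldman and Tucker [1956]), we can choose the solution so that no function is at a corner of its staircase. The *status* of a function is the horizontal or vertical part on which it lies. Statuses are ordered along the staircase, and a larger status means that both coordinates are strictly larger.

For two of the chosen solutions, let $a_0,a_1,\dots,a_{2k+2}$ be the difference of their sequences $x_0,\mu_0,x_1,\mu_1,\dots,\mu_k,x_{k+1}$. The odd indices correspond to the node functions, and the interior even indices correspond to the arc functions. Convexity gives

$$a_l(a_{l+1}-a_{l-1})\ge0\qquad(1\le l\le 2k+1). \tag{11}$$

Equal statuses give equality in (11). The sum of these expressions telescopes to the inner product of the difference of the two chosen points with the difference of their gradients. This is positive for distinct pieces. Hence distinct pieces have distinct status vectors.

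Suppose that the first solution has the smaller status at l. Then $a_l<0$ and $a_{l+1}<a_{l-1}$, so either $a_{l+1}<0$ or $a_{l-1}>0$. In the first case, (11) makes all later terms negative. In the second case, it makes the earlier terms alternate in sign, so that all earlier terms with the parity of l are negative. Consequently, on three functions of the same kind in path order, one solution cannot have larger, smaller and larger status than another.

For each kind of function, consider the O(K) conditions stating that a given function's status exceeds a given value. No three of them realize all eight truth patterns. Indeed, two conditions on one function are nested, and conditions on three different functions cannot realize both 101 and 010. By the lemma of Sauer [1972], a family of subsets of an O(K)-element set that shatters no triple has $O(K^2)$ members. The two kinds together give $O(K^4)$ status vectors. ♦

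**Theorem 3.** *Fix d. Under Assumptions 1 and 3, the value function of a network of depth at most d and input length ℓ has $2^{O(\log^{d+1}\ell)}$ segments. It can be computed in polylogarithmic time on $2^{O(\log^{d+1}\ell)}$ processors, and hence in polylogarithmic space.*

**Proof.** First consider depth one. Combine parallel arcs, and join the forest into a tree by arcs of zero cost. Let K ≥ n bound the total number of segments. Give the poles potentials w and 0. For fixed w, the arcs at the poles act as node costs.

Tree contraction (Miller and Reif [1985]; see also Alstrup et al. [2005]) produces in NC a hierarchy of *clusters* of height O(log n). Each cluster is a subtree that meets the rest of the tree in at most two boundary nodes, and is either one arc or the union of two smaller clusters. Let $V_C(y,w)$ be the minimum cost of cluster C, including the pole arcs of its other nodes, when its boundary potentials are y.

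We process this hierarchy for all w at once, in the manner of Megiddo [1983]. We maintain a partition of the w-axis into intervals. On each interval, every processed $V_C$ is stored as the maximum of $O(K^4)$ affine functions of (y, w).

To process a cluster, add the functions of its two parts (or take the cost of its single arc), and add the pole costs of the at most three nodes that cease to be boundary nodes. Remove the potentials of those nodes by Fourier–Motzkin elimination. This gives a list of $K^{O(1)}$ affine functions, from which we delete duplicates.

For each member of the list, consider the values of w at which it is strictly largest for some y. They form an interval, being the projection of a convex set, and elimination finds its ends. Subdivide the current interval at these ends. On each new interval, keep only the members that are strictly largest for some y. For all but finitely many w, the members of the list are distinct as functions of y, so those kept are exactly the linear pieces of $V_C(\cdot,w)$. There are $O(K^4)$ of them by Lemma 7, and by continuity they represent $V_C$ throughout the interval.

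Each level of the hierarchy multiplies the number of intervals by $K^{O(1)}$, and can be processed in parallel over all clusters and intervals. At the top, after adding any arc between the poles, we obtain Φ with $K^{O(\log n)}$ segments.

For depth d, apply this procedure d times, starting with the innermost networks. The number of segments is $\ell^{O(\log^d\ell)}$. A level of a hierarchy multiplies bit lengths by a constant, and combining parallel arcs multiplies them by a polynomial. Since d is fixed, all numbers have polynomial length. This gives the parallel bounds. Uniform circuits of polylogarithmic depth can be evaluated in polylogarithmic space (Borodin [1977]). ♦

The function Φ decides DUAL(d), and linear programming places DUAL(d) in P. Theorems 2 and 3 thus give the following conclusion.

**Theorem 4.** *If DUAL(d) is in NC for every d, then SC ⊆ NC. If DUAL(d) is P-complete under logarithmic space reductions for some d, then every language in P is decidable in polylogarithmic space. If neither inclusion holds, then for all sufficiently large d the problem DUAL(d) is neither in NC nor P-complete.*

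Both inclusions are generally believed to fail (see Greenlaw, Hoover and Ruzzo [1995]). We have not determined whether DUAL(d) itself belongs to SC.

## 6. Applications of the Lower Bounds

**Application 1. Scheduling a Dial-A-Ride Route**

Ahuja, Hochbaum and Orlin [2003] schedule a fixed route with convex penalties on visit times, waiting times and excess ride times. Take an instance from Theorem 1, and let the visit time at stop t be $\mu_t+tU$ plus the travel time up to that stop. The waiting time before stop t is then $U-(\mu_{t-1}-\mu_t)$, which is nonnegative at the optimum. The functions $B_t$ and $F_t$ become convex penalties on visit times and waiting times. Hence, when arbitrary convex penalties are allowed, the bound of $n^{1-\varepsilon}$ rounds holds for this problem even with no penalties on ride times.

**Application 2. Minimum Cost Flow with Linear Costs**

The Lagrangian dual of (1) is a circulation problem whose arc costs are the conjugates of the $F_{ij}$. The conjugate of a function with at most four segments is represented by at most three parallel arcs with linear costs and flow bounds. The answer to DUAL(d) is yes exactly when adding an arc of cost |w| between the poles leaves the optimal value unchanged. By Theorem 2, every language in SC therefore reduces to comparing the optimal values of two linear minimum cost circulation problems on networks of fixed depth, apart from parallel arcs. NC algorithms for those optimal values at every fixed depth would imply SC ⊆ NC, although maximum flow on the same networks is in NC.

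## REFERENCES

Ahuja, R.K., D.S. Hochbaum, and J.B. Orlin. 2003. Solving the convex cost integer dual network flow problem. *Management Science* **49**, 950-964.

Ahuja, R.K., D.S. Hochbaum, and J.B. Orlin. 2004. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica* **39**, 189-208.

Alstrup, S., J. Holm, K. de Lichtenberg, and M. Thorup. 2005. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms* **1**, 243-264.

Bennett, C.H. 1989. Time/space trade-offs for reversible computation. *SIAM Journal on Computing* **18**, 766-776.

Borodin, A. 1977. On relating time and space to size and depth. *SIAM Journal on Computing* **6**, 733-744.

van den Brand, J., H. Gholizadeh, Y. Jiang, and T. de Vos. 2025. Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274.

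Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 612-623.

Disser, Y., and M. Skutella. 2019. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* **15**. arXiv:1311.5935.

Dwork, C., M. Naor, and H. Wee. 2005. Pebbling and proofs of work. *Proceedings of CRYPTO 2005*, 37-54.

Goldman, A.J., and A.W. Tucker. 1956. Theory of linear programming. *Linear Inequalities and Related Systems*, Princeton University Press, 53-97.

Goldschlager, L.M., R.A. Shaw, and J. Staples. 1982. The maximum flow problem is log space complete for P. *Theoretical Computer Science* **21**, 105-111.

Greenlaw, R., H.J. Hoover, and W.L. Ruzzo. 1995. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press.

Hagerup, T., J. Katajainen, N. Nishimura, and P. Ragde. 1998. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *Journal of Computer and System Sciences* **57**, 366-375.

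Helmbold, D., and E. Mayr. 1987. Fast scheduling algorithms on parallel computers. *Advances in Computing Research* **4**, 39-68.

Hochbaum, D.S. 1994. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* **19**, 390-409.

Hochbaum, D.S., and J.G. Shanthikumar. 1990. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* **37**, 843-862.

Megiddo, N. 1983. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* **30**, 852-865.

Miller, G.L., and J.H. Reif. 1985. Parallel tree contraction and its application. *Proceedings of the 26th IEEE Symposium on Foundations of Computer Science*, 478-489.

Mulmuley, K. 1999. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing* **28**, 1460-1509.

Pippenger, N. 1979. On simultaneous resource bounds. *Proceedings of the 20th IEEE Symposium on Foundations of Computer Science*, 307-311.

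Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* **13**, 145-147.

Zadeh, N. 1973. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* **5**, 255-266.
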